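# Error Analysis of Probabilistic Pointwise Smoothness: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

This note concerns the main theorem of Fang, Chang & Lauw (2014), hereafter FCL: the bound on the expected error in their Proposition 4. It has three sections: 1) *Technical Proofs:* a short proof of the corrected theorem, together with the solution and robustness results that accompany it; 2) *Additional Discussion:* a comparison with the original argument and with earlier work; 3) *Additional Examples:* lower bounds that determine the true rate.

**The theorem as printed is false, so it cannot be proved verbatim.** It asserts exponential decay in the number $m$ of labels per point, whereas the true order is $m^{-1/2}$ outside two degenerate cases. The original proof drops an additive constant in its last display. We prove a bound of the correct order, which implies the inequality FCL obtain before that step. We also prove the printed statement in both cases where it is true.

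## 1 Technical Proofs

No result of FCL is assumed. Equation and proposition numbers refer to this note unless marked "FCL". Vectors are rows, except for the all-ones column $\mathbf 1$ and the column $h$ below. We write $\|\cdot\|$ for the $L_1$ norm. Absolute values and inequalities of vectors and matrices are entrywise.

Let $\mathcal X=\{x_1,\dots,x_N\}$ be the support of the data distribution $p$, and let $\alpha\in(0,1)$. Let $W$ be any nonnegative affinity matrix with row sums $Z_i>0$, such as the Gaussian or $k$NN matrix of FCL. The labeled and unlabeled samples are $\mathcal L$ and $\mathcal U$. We fix a class $y$, omit it from subscripts, and put

$$q_i=p(y|x_i),\qquad L=\{i:x_i\in\mathcal L\},\qquad S=\{i\in L:q_i>0\}.$$

We assume $S\neq\emptyset$, since otherwise the constraints below are undefined.

### 1.1 Solution of Probability Constraints

Define

$$b_i=q_iZ_i\,\mathbf 1\{i\in L\},\qquad \theta=\frac{b}{\|b\|},\qquad A_{ji}=\frac{(1-\alpha)W_{ji}}{Z_j}\,\mathbf 1\{i\notin L\}.\tag{1}$$

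The matrix $A$ is nonnegative with row sums at most $1-\alpha$. Therefore $G\triangleq(I-A)^{-1}=\sum_{t\ge0}A^t$ is nonnegative with row sums at most $1/\alpha$. Put $u\triangleq bG$, and note that $u\ge b\neq0$.

PROPOSITION 1 (SOLUTION): Consider the following constraints on a distribution $\pi$.

$$\textit{(Labeled points)}\qquad \pi_i=K\theta_i\quad\forall i\in L,\qquad\text{where } K=\sum_{k\in L}\pi_k,\tag{2}$$

$$\textit{(Unlabeled points)}\qquad \pi_i=\sum_j\frac{(1-\alpha)W_{ji}}{Z_j}\,\pi_j\quad\forall i\notin L.\tag{3}$$

(a) Their unique solution is $\pi=u/\|u\|$.

(b) This solution is the unique stationary distribution of $P=A+h\theta$, where $h=(I-A)\mathbf 1$. ■

Since $h_j=\big(\sum_{k\in L}W_{jk}+\alpha\sum_{k\notin L}W_{jk}\big)/Z_j$, the matrix $P$ is the transition matrix of FCL Proposition 3. The error analysis needs only part (a).

PROOF: (a) The columns of $A$ indexed by $L$ vanish, so Eq. 2 and 3 together read $\pi(I-A)=K\theta$. Any solution is thus a multiple of $bG$ and must equal $u/\|u\|$. Conversely, this distribution satisfies $\pi(I-A)=c\,\theta$ for some scalar $c$. Summing the coordinates in $L$ gives $c=K$.

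(b) We have $P\ge0$ and $P\mathbf 1=\mathbf 1$. A distribution $v$ is stationary exactly when $v(I-A)=(vh)\theta$, which again forces $v=u/\|u\|$. Conversely, summing all coordinates of $\pi(I-A)=c\,\theta$ gives $c=\pi h$. ■

### 1.2 Error Analysis

Let $m_i=|\mathcal L_{x_i}|$ be the number of labeled samples at $x_i$, and let $\hat q_i$ be the fraction of them with label $y$. Both $\pi$ and the bound of FCL depend on the locations of the labeled samples, so we condition on these locations. The variables $m_i\hat q_i$, $i\in L$, are then independent $\mathrm{Binomial}(m_i,q_i)$. The samples in $\mathcal U$ are i.i.d. from $p$, independently of $\mathcal L$.

The estimator $\hat\pi$ solves Eq. 2 and 3 on the graph of observed points, with $\hat q$ in place of $q$, and is zero elsewhere. When this prescription is undefined, for example when every $\hat q_i=0$, we allow $\hat\pi$ to be any distribution. Put

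$$\lambda_1=\min_i p(x_i),\qquad \lambda_2=\min_{i\in S}q_i^2,\qquad m=\min_{i\in S}m_i.$$

FCL Proposition 4 asserts that, for every constant $\epsilon\in(0,1)$,

$$\mathbb E\|\hat\pi-\pi\|\le O\big((1-\lambda_1)^{|\mathcal U|}\big)+O\big(\exp(-2\epsilon^2\lambda_2m)\big).\tag{4}$$

The implied constants must be independent of the sample sizes, as otherwise Eq. 4 would follow trivially from $\|\hat\pi-\pi\|\le2$. Section 3 refutes Eq. 4. Part (b) below repairs it by restoring an additive term.

PROPOSITION 2 (ERROR): Let $M$ be the event that some point of $\mathcal X$ is unobserved, and let $\eta=\max_{i\in S}1/(q_i\sqrt{m_i})$.

(a) The expected error satisfies

$$\mathbb E\|\hat\pi-\pi\|\ \le\ 2p(M)+\eta\ \le\ 2N(1-\lambda_1)^{|\mathcal U|}+\frac1{\sqrt{\lambda_2m}}.\tag{5}$$

(b) Consequently, for every $\epsilon\in(0,1)$,

$$\begin{aligned}\mathbb E\|\hat\pi-\pi\|&\le 2p(M)+\epsilon+2\exp(-2\epsilon^2/\eta^2)\\ &\le 2N(1-\lambda_1)^{|\mathcal U|}+\epsilon+2\exp(-2\epsilon^2\lambda_2m).\end{aligned}\tag{6}$$

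■

PROOF: In both parts, the second inequality follows from $\eta\le1/\sqrt{\lambda_2m}$ and $p(M)\le\sum_i(1-p(x_i))^{|\mathcal U|}$.

(a) The idea is to measure the error before normalizing, where the solution is a nonnegative linear function of the labels. If $v$ is a distribution and $w=\|w\|v$, then $\|u\|(v-\pi)=(w-u)+(\|u\|-\|w\|)v$. The triangle inequality gives

$$\|v-\pi\|\le\frac{2\|w-u\|}{\|u\|}.\tag{7}$$

Let $\hat b$ be $b$ with $\hat q$ in place of $q$, and let $\hat u=\hat bG$, still using the full graph. Then

$$\mathbb E\|\hat u-u\|\ \overset{1}{\le}\ \sum_{i\in S}\sum_j\mathbb E|\hat q_i-q_i|\,Z_iG_{ij}\ \overset{2}{\le}\ \frac\eta2\sum_{i\in S}\sum_j q_iZ_iG_{ij}\ =\ \frac\eta2\,\|u\|.\tag{8}$$

Step 1 uses $G\ge0$ and the fact that $\hat q_i=q_i=0$ almost surely on $L\setminus S$. Step 2 uses $\mathbb E|\hat q_i-q_i|\le\sqrt{\operatorname{Var}\hat q_i}\le1/(2\sqrt{m_i})\le\eta q_i/2$.

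Outside $M$ we have $\hat u=\|\hat u\|\hat\pi$. This is Proposition 1(a) when $\hat b\ne0$, and it is trivial when $\hat b=0$. On $M$ the error is at most 2. Hence Eq. 7 gives

$$\|\hat\pi-\pi\|\le2\cdot\mathbf 1\{M\}+2\|\hat u-u\|/\|u\|.$$

Taking expectations and applying Eq. 8 proves (a).

(b) The function $(1-t)e^{2t^2}$ equals 1 at $t=0$ and has derivative $-(1-2t)^2e^{2t^2}\le0$. Thus

$$1-t\le e^{-2t^2}\qquad\forall t\ge0.\tag{9}$$

By (a) and the trivial bound 2, the expected error is at most $2p(M)+\min\{\eta,2\}$. This suffices if $\eta\le\epsilon$. Otherwise $t=\epsilon/\eta\in(0,1)$, and

$$\min\{\eta,2\}\le t\eta+2(1-t)\le\epsilon+2e^{-2t^2}.\qquad ■$$

### 1.3 Robustness Analysis

The same formula yields FCL Proposition 5 with an explicit constant.

PROPOSITION 3 (ROBUSTNESS): Let $W/s\le\tilde W\le sW$ for some $s>1$, and let $\tilde\pi$ solve the constraints built from $\tilde W$. Then $\|\tilde\pi-\pi\|\le2(s^2-1)/\alpha$. ■

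PROOF: A tilde marks each quantity built from $\tilde W$. Every $Z_i$ changes by a factor of at most $s$, so $|\tilde b-b|\le(s^2-1)b$ and $|\tilde A-A|\le(s^2-1)A$. Therefore

$$|\tilde u-u|\ \overset{1}{=}\ \big|\big(\tilde b-b+u(\tilde A-A)\big)\tilde G\big|\ \overset{2}{\le}\ (s^2-1)(b+uA)\tilde G\ \overset{3}{=}\ (s^2-1)\,u\tilde G.\tag{10}$$

Step 1 comes from expanding $(\tilde u-u)(I-\tilde A)$. Step 2 uses $\tilde G\ge0$, and step 3 uses $u=b+uA$. The row sums of $\tilde G$ are at most $1/\alpha$, so $\|\tilde u-u\|\le(s^2-1)\|u\|/\alpha$. Now apply Eq. 7. ■

## 2 Additional Discussion

**The original argument.** FCL apply Hoeffding's inequality at each labeled point and take a union bound. They then pass the error from $\hat q$ to $\hat\theta$, from $\hat\theta$ to $\hat P$, and from $\hat P$ to $\hat\pi$, and finally convert a tail bound into an expectation. The passage to $\hat\pi$ requires the construction of the chain, a treatment of reducibility, and perturbation theory for stationary distributions (Seneta, 1993; Cho & Meyer, 2001). The proof of Proposition 2 replaces all of this with a geometric series, the triangle inequality, and the variance of a sample mean. Its label term depends on neither $W$ nor $\alpha$.

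FCL Eq. 14 and the first line of FCL Eq. 23 establish

$$\mathbb E\|\hat\pi-\pi\|\le2p(M)+\delta+(2-\delta)\rho,\tag{11}$$

$$\text{where}\qquad\delta=\min\Big\{2,\frac{2C\epsilon}{1-\epsilon}\Big\},\qquad\rho=2\sum_{i\in S}\exp(-2\epsilon^2q_i^2m_i).$$

Here $C$ is a condition number of $P$. That is, $\|\pi'-\pi\|\le C\|P'-P\|_\infty$ for perturbed chains $P'$ with stationary distribution $\pi'$, where $\|\cdot\|_\infty$ is the largest absolute row sum. FCL next write $\delta+(2-\delta)\rho=O(\rho)$. This step is invalid, because $\delta$ stays fixed and positive while $\rho\to0$.

**No strength is lost.** We check that our results imply Eq. 11, constants included. Since $2\exp(-2\epsilon^2/\eta^2)\le\rho$, Proposition 2 bounds the expected error by $2p(M)+\min\{2,\epsilon+\rho\}$. If $\rho\ge1$, then $\delta+(2-\delta)\rho\ge2$ and we are done. Suppose $\rho<1$.

If $|S|=1$, the proof of Proposition 5(a) below gives the bound $2p(M)+\rho$, which suffices. If $|S|\ge2$, then $P$ has two strictly positive columns. Form $P'$ by moving a small mass $t$ from one to the other in every row. Then

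$$\|P'-P\|_\infty=2t=\|\pi'(P'-P)\|=\|(\pi'-\pi)(I-P)\|\le2\|\pi'-\pi\|.$$

So $C\ge1/2$ and $\delta\ge\epsilon$. It follows that $\delta+(2-\delta)\rho\ge\epsilon(1-\rho)+2\rho\ge\epsilon+\rho$, as required.

**Where the exponential rate survives.** The right side of Eq. 4 does bound the *probability* of a fixed error, as in FCL Eq. 22. This version also needs no condition number.

PROPOSITION 4 (DEVIATION): For every $\epsilon\in(0,1)$,

$$p\Big(\|\hat\pi-\pi\|>\frac{\epsilon}{1-\epsilon}\Big)\le p(M)+\rho\le N(1-\lambda_1)^{|\mathcal U|}+2|S|\exp(-2\epsilon^2\lambda_2m).\tag{12}$$

■

PROOF: Hoeffding's inequality (Hoeffding, 1963) states that $p(|\hat q_i-q_i|>t)\le2e^{-2m_it^2}$ for $t>0$. Thus, with probability at least $1-\rho$, we have $|\hat b-b|\le\epsilon b$, and hence $|\hat u-u|\le\epsilon u$. On this event write $\hat u_j=r_ju_j$ with $|r_j-1|\le\epsilon$, and put $\bar r=\sum_j\pi_jr_j\ge1-\epsilon$. Outside $M$,

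$$\|\hat\pi-\pi\|=\frac1{\bar r}\sum_j\pi_j|r_j-\bar r|\le\frac1{\bar r}\Big(\sum_j\pi_j(r_j-1)^2\Big)^{1/2}\le\frac\epsilon{1-\epsilon}.$$

The middle step uses Cauchy–Schwarz and the fact that the mean minimizes the mean squared deviation. ■

**Earlier work.** We know of no other proof or correction of FCL Proposition 4. The constraints, the matrix $P$, the separate treatment of the event $M$, and the use of Hoeffding's inequality in Proposition 4 are due to FCL.

The individual tools are standard. The closest precedent for Proposition 1 is Theorem 1 of Avrachenkov et al. (2014), which expresses PageRank with node-dependent restart as a normalized resolvent. Our matrix $A$ also deletes the labeled columns, but the algebra is of the same kind. Walks that restart on hitting a set are studied by Huang & Chen (2021), and a linear formula for label propagation already appears in Zhu et al. (2003). The positivity of $G$ is a form of the maximum principle, which García Trillos & Murray (2019) apply to graph regression with noisy labels. Eq. 7 is the inequality of Massera & Schäffer (1958). Proposition 3 follows the usual approach to the stability of PageRank (Ng et al., 2001; Langville & Meyer, 2004).

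This note contributes the direct estimate in Eq. 8, the deduction of the corrected theorem from it, and the determination of exactly when Eq. 4 holds.

## 3 Additional Examples

We now show that the correction is necessary and that the order $m^{-1/2}$ in Proposition 2(a) cannot be improved.

### 3.1 A graph with two points

Take two points joined by an edge, with $p(x_i)=q_i=1/2$ and $m$ labels at each. Then $M$ is impossible and $\pi=(1/2,1/2)$. Let $B_i=m\hat q_i$ and $T=B_1-B_2$. When $B_1+B_2>0$, the error equals $|T|/(B_1+B_2)$. In all cases it is therefore at least $|T|/(2m)$.

The variable $2T$ is a sum of $2m$ independent uniform signs, so $\mathbb ET^2=m/2$ and $\mathbb ET^4\le3(m/2)^2$. Hölder's inequality gives $\mathbb E|T|\ge(\mathbb ET^2)^{3/2}/(\mathbb ET^4)^{1/2}\ge\sqrt{m/6}$. Together with Proposition 2(a), this yields

$$\frac1{\sqrt{24m}}\le\mathbb E\|\hat\pi-\pi\|\le\frac2{\sqrt m}.\tag{13}$$

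With $|\mathcal U|=m$, Eq. 4 would give $O(2^{-m})+O(e^{-\epsilon^2m/2})$. This contradicts Eq. 13 for every fixed $\epsilon\in(0,1)$.

### 3.2 Effect of labeled data

The same behavior occurs on every graph, unless the labels are degenerate.

PROPOSITION 5 (EXACT RATE): Fix $W$, $\alpha$, $p$, $q$ and $L$.

(a) If $|S|=1$, or if $q_i=1$ for all $i\in S$, then Eq. 4 holds. In fact,

$$\mathbb E\|\hat\pi-\pi\|\le2p(M)+2\exp(-2\lambda_2m).$$

(b) In every other case, Eq. 4 fails for all $\epsilon\in(0,1)$. If $m_i=m$ for all $i\in L$ and $|\mathcal U|\ge m$, then $\mathbb E\|\hat\pi-\pi\|=\Theta(m^{-1/2})$ as $m\to\infty$. ■

PROOF: (a) Outside $M$, we have $\hat\pi=\pi$ whenever $\hat b$ is a positive multiple of $b$. If $q_i=1$ on $S$, then $\hat b=b$ almost surely. If $S=\{i\}$, the only exception is $\hat q_i=0$. By Eq. 9, this has probability $(1-q_i)^m\le\exp(-2\lambda_2m)$, which is also at most $\rho/2$.

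(b) The upper bound is Proposition 2(a). For the lower bound, choose distinct $i,k\in S$ with $q_i<1$, and put

$$D=q_k\hat q_i-q_i\hat q_k,\qquad\varphi(v)=b_kv_i-b_iv_k,\qquad Z=\sum_jZ_j.$$

The columns of $A$ indexed by $L$ vanish, so $u$ agrees with $b$ on $L$, and $\hat u$ agrees with $\hat b$ on $L$. Hence $\varphi(\pi)=0$ and $\varphi(\hat u)=Z_iZ_kD$. Outside $M$,

$$Z_iZ_k|D|\ \overset{1}{=}\ \|\hat u\|\,|\varphi(\hat\pi-\pi)|\ \overset{2}{\le}\ \frac{Z^2}{\alpha}\,\|\hat\pi-\pi\|.\tag{14}$$

Step 1 uses $\hat u=\|\hat u\|\hat\pi$. Step 2 uses $\|\hat u\|\le Z/\alpha$ and $|\varphi(v)|\le Z\|v\|$. Since $|D|\le1$, taking expectations gives

$$\mathbb E\|\hat\pi-\pi\|\ge\frac{\alpha Z_iZ_k}{Z^2}\big(\mathbb E|D|-p(M)\big).\tag{15}$$

By the central limit theorem, $\sqrt m\,D$ converges in distribution to a centered normal variable with variance $q_k^2q_i(1-q_i)+q_i^2q_k(1-q_k)>0$. Thus $\sqrt m\,\mathbb E|D|\ge p(\sqrt m\,|D|>1)$ is bounded away from zero for large $m$. Finally, $p(M)\le N(1-\lambda_1)^m=o(m^{-1/2})$, so Eq. 15 gives the lower bound. ■

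## References

Avrachenkov, Konstantin, van der Hofstad, Remco, and Sokol, Marina. Personalized PageRank with node-dependent restart. Inria Research Report 8570, arXiv:1408.0719, 2014.

Cho, Grace E. and Meyer, Carl D. Comparison of perturbation bounds for the stationary distribution of a Markov chain. *Linear Algebra and its Applications*, 335(1):137–150, 2001.

Fang, Yuan, Chang, Kevin Chen-Chuan, and Lauw, Hady W. Graph-based semi-supervised learning: Realizing pointwise smoothness probabilistically. In *ICML*, PMLR 32(2):406–414, 2014. Equation numbers cited here are those of the supplementary material.

García Trillos, Nicolás and Murray, Ryan. A maximum principle argument for the uniform convergence of graph Laplacian regressors. arXiv:1901.10089, 2019.

Hoeffding, Wassily. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

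Huang, Feng and Chen, Hanshuang. Random walks on complex networks with first-passage resetting. arXiv:2104.09731, 2021.

Langville, Amy N. and Meyer, Carl D. Deeper inside PageRank. *Internet Mathematics*, 1(3):335–380, 2004.

Massera, José L. and Schäffer, Juan J. Linear differential equations and functional analysis, I. *Annals of Mathematics*, 67(3):517–573, 1958.

Ng, Andrew Y., Zheng, Alice X., and Jordan, Michael I. Link analysis, eigenvectors and stability. In *IJCAI*, pp. 903–910, 2001.

Seneta, E. Sensitivity of finite Markov chains under perturbation. *Statistics & Probability Letters*, 17(2):163–168, 1993.

Zhu, Xiaojin, Ghahramani, Zoubin, and Lafferty, John. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, pp. 912–919, 2003.
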